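# Logic-based switching finite-time stabilization with an unknown sensor matrix: the role of randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-input strict-feedback systems of known order, with unknown control directions and unstructured uncertainties, whose state is measured without noise through an unknown constant invertible matrix. No growth bound on the nonlinearities is known, and they may vary in time within local bounds that are uniform in time. A logic-based switching controller that tosses fair coins is constructed. For every such system, sensor matrix and initial state, it almost surely brings the state to zero within a prescribed time, using a bounded input. A deterministic rule can replace the coins if the matrix lies in a known countable set up to an unknown lower triangular factor, which covers sensors connected in an unknown order. In general the coins are necessary. Over this time-varying class, no deterministic causal controller can even guarantee a bounded state when an arbitrarily small unknown multiple of one state leaks into the sensor of an earlier state.

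## I. Introduction

### A. Background and motivations

Adaptive control has steadily reduced what must be known about a plant. Nussbaum [2] removed the sign of the control gain. Mårtensson [3] and Fu and Barmish [4] stabilized unknown linear plants by searching through a list of controllers, and nonlinear extensions appear in [5], [6]. For triangular systems, barrier-type designs need no model of the nonlinearities [7], even if the control directions are unknown [8]. Zheng et al. [1] combined switching barriers with supervisory functions to obtain exact convergence in finite time. Another arXiv version of [1] also prescribes the settling time.

These barrier designs know almost nothing about the dynamics, but they know the coordinates. The first barrier is placed on $x_1$, the second on an error involving $x_2$, and so on. Work on uncertain sensors, such as [9], [10], allows unknown gains or faults in a sensor that reads a known variable. In [11] the structure may be triangular or feedforward, but linear growth is assumed. This suggests the following question.

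*Can the systems of [1] still be stabilized in finite time when their sensors are permuted or mixed in an unknown way?*

We know of no earlier answer. There are two main obstacles.

1) A barrier on a slightly wrong combination of states can force finite escape (Example 1).

2) Trying candidate coordinates in turn gives no guarantee. Each failed trial may leave the state farther out, where the nonlinearities can outgrow any sequence of gains fixed in advance.

### B. Contributions

We answer the question for the systems of [1] and their time-varying counterparts, specified in Assumption 1.

- One randomized controller works almost surely for each constant invertible sensor matrix, with a prescribed bound on the settling time (Theorem 1).
- A deterministic controller works for any known countable set of sensor matrices, each multiplied on the right by an unknown lower triangular matrix (Theorem 2).
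- Every deterministic causal controller fails on an arbitrarily short interval of cross-talk from a later state into an earlier sensor (Theorem 3). This result uses time-varying plants.

Thus randomization changes which classes of plants can be stabilized. Random feedback has been used to stabilize unknown linear plants [14], but we have not seen it shown to be necessary. The closest limitation known to us is due to Liu [13], in the line of research of [12]. For a scalar discrete-time plant, a finite set of growth exponents can be stabilizable when its interval hull is not. As in that work, our impossibility proof builds an escaping path together with a convergent sequence of parameters.

### C. Organization

Section II states the problem. Section III gives the controller and its analysis, and Section IV the impossibility result. Sections V and VI contain examples and conclusions. Three auxiliary proofs are in the Appendices.

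*Notations.* We write $\bar x_i=(x_1,\dots,x_i)^{\mathrm T}$. The norm $|\cdot|$ is Euclidean, $e_1,\dots,e_n$ is the standard basis, and $\Pi_E$ is the orthogonal projection onto a subspace $E$.

## II. Preliminaries and problem formulation

### A. Problem formulation

The plant and its measurement are
$$
\dot x_i=h_i(t,\bar x_i)x_{i+1}+f_i(t,\bar x_i)\quad(1\le i\le n),\qquad x_{n+1}=u,\qquad z=Mx. \tag{1}
$$
The controller knows $n$ and observes $z$. The functions $h_i,f_i$ and the constant invertible matrix $M$ are unknown.

**Assumption 1.** The functions $h_i,f_i$ are measurable in $t$ and locally Lipschitz in $\bar x_i$, uniformly in $t$. There are unknown signs $\varsigma_i$ and, for every $R>0$, an unknown $C_R\ge1$ such that
$$
C_R^{-1}\le\varsigma_ih_i\le C_R,\qquad |f_i|\le C_R|\bar x_i|\qquad\text{for } t\ge0,\ |\bar x_i|\le R .
$$

**Remark 1** *(Relation to [1]).* In [1], $M=I$, and $h_i,f_i$ are time-invariant $C^1$ functions with $h_i\ne0$ and $f_i(0)=0$. All those systems satisfy Assumption 1. Nothing is assumed about the growth of $C_R$.

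A *deterministic controller* is any map, possibly partially defined, from the path $z|_{[0,t]}$ to the value $u(t)$. Neither continuity nor finite memory is required. A *closed-loop solution*, on $[0,t_1]$ with $t_1\ge0$ or on $[0,t_1)$, is a solution of (1) whose input is measurable, locally bounded and given by this map almost everywhere. A *randomized controller* may also read independent fair signs.

**Problem 1.** Given $T>0$ and a set $\mathcal M$ of invertible matrices, find one controller with the following property. For each system satisfying Assumption 1 and each $M\in\mathcal M$, every closed-loop solution extends to $[0,\infty)$, and:

1) $x$ and $u$ are bounded;

2) $x(t)=0$ and $u(t)=0$ for $t\ge T$;

3) $\sup_t(|x(t)|+|u(t)|)\to0$ as $x(0)\to0$.

For a randomized controller, existence and 1), 2) are required almost surely for each fixed system, matrix and initial state.

### B. Technical lemmas

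**Lemma 1.** If $L$ is invertible and lower triangular, then $Lx$ obeys a system of the form (1) satisfying Assumption 1.

*Proof.* Put $x'=Lx$, $x'_{n+1}=u$ and $L_{n+1,n+1}=1$. The vectors $\bar x_i$ and $\bar x_i'$ determine each other linearly, and $x_{i+1}-x'_{i+1}/L_{i+1,i+1}$ is linear in $\bar x'_i$. Hence $\dot x_i'=(L_{ii}/L_{i+1,i+1})h_ix'_{i+1}+f_i'(t,\bar x_i')$, with the required bounds. ∎

Every invertible $M$ factors as $OL$, with $O$ orthogonal and $L$ lower triangular. In Section III we may therefore assume that $M$ is orthogonal, with columns $g_1,\dots,g_n$, so that
$$x_i=g_i\cdot z .$$

A *sign rule* receives vectors $v_1,v_2,\dots$ with $|v_k|\le1$, each determined by the earlier signs, and answers $v_k$ with a sign $\xi_k=\pm1$. A unit vector $g$ is *balanced* if the partial sums of $\sum_k\xi_k\,g\cdot v_k$ either converge or are unbounded both above and below.

**Lemma 2.** 1) Under independent fair signs, each fixed $g$ is almost surely balanced.

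2) For each countable set $\Gamma$ of unit vectors, some deterministic sign rule always makes every $g\in\Gamma$ balanced.

*Proof.* A martingale with bounded increments almost surely either has a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$ [15, Theorem 4.3.1]. This gives 1). Part 2) is the derandomization method of game-theoretic probability [16], [17], and is proved in Appendix A. ∎

Let $\epsilon>0$. A set $\Omega\subset\mathbb R^n$ *$\epsilon$-sweeps* a subspace $E$ if $E$ has an orthonormal basis $q_1,\dots,q_d$ such that, for each $q\in\{\pm q_1,\dots,\pm q_d\}$, some $\omega\in\Omega$ satisfies
$$|\omega|\ge1/\epsilon,\qquad \big|\,\omega/|\omega|-q\,\big|\le\epsilon .$$

**Lemma 3.** Let $\Omega$ $\epsilon$-sweep $E$, and let $|g|=1$. If $g\cdot\omega\le n$ on all of $\Omega$, or $g\cdot\omega\ge-n$ on all of $\Omega$, then $|\Pi_Eg|\le c\epsilon$, where $c=\sqrt n\,(n+1)$.

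*Proof.* In the first case, $g\cdot q\le\epsilon+n\epsilon$ for each $q=\pm q_l$. In the second, use $-g$. ∎

**Lemma 4.** Given $C\ge1$ and signs $\varsigma_i$, there are $\Theta^*\in\mathbb R^n$ and $c_0\ge1$ with the following property. Suppose $\chi=\bar\chi_n$ satisfies $d\chi_i/ds=h_i\chi_{i+1}+\tilde f_i$, where
$$C^{-1}\le\varsigma_ih_i\le C,\qquad|\tilde f_i|\le|\bar\chi_i|,\qquad|\chi_{n+1}-\Theta^*\cdot\chi|\le|\chi| .$$
Then $|\chi(s)|\le c_0e^{-(s-s_0)}|\chi(s_0)|$ for $s\ge s_0$.

*Proof.* This is standard backstepping; see Appendix B. ∎

## III. Finite time stabilization

The controller has two parts. A steering routine (Section III-A) brings the state into a small ball. A local switching rule (Section III-B) then drives it to zero.

### A. Controller design

The routine is recursive. It uses a time budget $\tau>0$, a sign rule and the constant $K=2n+2$. A counter shared by all its calls hands out serial numbers $1,2,\dots$. Time passes only during *holds*, on which the input is constant.

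---

**Algorithm 1.** $\mathrm{Steer}(d,a)$, with depth $d$ and target $a\in\mathbb R^n$.

If $d=0$, return $(\{0\},0)$ at once. Otherwise proceed as follows.

*Initialization.* Draw a serial number $m$. Set $\epsilon:=8^{-m}/(1+|a|)$, $\delta:=2^{-m}$, $w:=0$ and $b:=e_1$.

*Round $j=1,2,\dots$*

1) Draw a serial number $k$. Give $v_k:=\delta w$ to the sign rule and receive $\xi_k$. Set $D:=0\in\mathbb R^n$ and $\eta:=0$.

2) While $|D|<\delta$ and $\eta<8^{-k}\tau$, do the following.

   a) Call $\mathrm{Steer}(d-1,\xi_k9^kb)$ and receive $(E',\epsilon')$. Put $Q:=I-\Pi_{E'}$.

   b) *Hold.* Apply $u=\xi_k9^k$ if $d=1$, and $u=0$ otherwise. Add the increments of $Qz$ to $D$ as they occur, and let
   $$\dot\eta=\rho:=1+|Qz|+\epsilon'|z| . \tag{2}$$
   End the hold when $|D|=\delta$, or $\eta=8^{-k}\tau$, or $z$ is at distance $1$ from its position at the start of the hold.

3) Set $w':=\xi_kD/\delta$. If $|D|<\delta$, replace $b$ by the next standard basis vector, cyclically. Then halve $\delta$ if $|w'-w|>2^{-j}$. Set $w:=w'$.

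4) Call $\mathrm{Steer}(d-1,a)$, and then record the point $z$. Look for a $d$-dimensional subspace $E$ that satisfies $|\Pi_E(z-a)|\le Kd$ and is $\epsilon$-swept by the points recorded during this call, including its inner calls. If one exists, choose it by a fixed rule and return $(E,\epsilon)$.

---

Each call has its own copy of the variables. A hold has the depth of the call that performs it, and the call in step 2a) is its *preparing call*. Every hold is well defined and has positive length. Moreover,
$$\rho\ge1,\qquad\int\rho\,dt\le\sum_k8^{-k}\tau<\tau,\qquad\sum_{\text{holds}}\epsilon'<1 . \tag{3}$$
In particular, a run lasts less than $\tau$. What needs proof is that it returns after finitely many holds.

**Remark 2** *(Design idea).* A call of depth $d$ tries to bring the last $d$ true coordinates near those of $a$. Put $p=n-d+1$. The preparing calls park $x_{p+1}$ at a large value of random sign, so $x_p$ performs a random walk. Other coordinates may move as well, since the controller cannot tell them apart. However, step 3) makes each earlier coordinate a martingale plus a bounded error, so it cannot escape on one side only. The next proposition shows that it cannot keep changing sides either.

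We say that $x_i$ *crosses* on an interval if it takes both values $n$ and $-n$ there. By Lemma 3,
$$|\Pi_{E'}g_i|\le c\epsilon'\quad\text{if $x_i$ does not cross during a call returning }(E',\epsilon'). \tag{4}$$

**Proposition 1.** For $1\le i\le n$ and $R>0$ there is $\gamma(i,R)>0$ with the following property. Let $J$ be a compact interval of a run on which $|\bar x_i|\le R$ and $\int_J\rho\,dt\le\gamma(i,R)$. Then the holds of depth at most $n-i$ together change $x_i$ by at most $2n-1$ over $J$.

*Proof.* We use downward induction on $i$. For $i=n$ there are no such holds. For $i<n$ put
$$\gamma(i,R)=\min\{\gamma(i+1,R+n),\ 1/(C_R(c+R))\}.$$

Consider the holds of depth at most $n-i$ that overlap $J$. At each depth, at most one of them has a preparing call that began before $J$. Each such hold changes $x_i$ by at most $2$, for a total of at most $2n-2$.

For any other hold, the preparing call lies in $J$ and has depth at most $n-i-1$. Suppose $x_{i+1}$ crossed during that call. It would then change by $2n$ on a subinterval where $|\bar x_{i+1}|\le R+n$, contrary to the induction hypothesis. So (4) applies, and during the hold
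$$|x_{i+1}|\le|Qz|+c\epsilon'|z|\le c\rho,\qquad|\dot x_i|\le C_R(c+R)\rho .$$
These holds therefore contribute at most $1$. ∎

### B. Logic-based switching rule

Fix a dense sequence $\Theta_2,\Theta_3,\dots$ in $\mathbb R^n$. A *cycle* starts at a time $t_0$ with $r=|z(t_0)|\in(0,1)$. Put $\mu=r^{1/(3n)}$ and $s=(t-t_0)/\mu$.

1) *Probe.* Apply $u=\mu^n$ for $0\le s\le1$. Sample $z$ at $s=2^{-l}$ for the integers $0\le l\le n/r$. Let $Z$ be a matrix whose columns are $n$ samples with the largest absolute determinant.

2) *Switch.* With $\zeta=Z^{-1}z$, apply $u=\mu^n\,\Theta_\sigma\cdot\zeta$, starting from $\sigma=2$. Increase $\sigma$ by one whenever $e^s|\zeta|$ reaches $\sigma$ times the value it had when $\Theta_\sigma$ was switched on.

The cycle *succeeds* as soon as $|z|=r/2$. It *fails* if any of the following happens first:
$$|z|=r^{1/4},\qquad t-t_0=r^{1/(4n)},\qquad\det Z=0,\qquad\sigma>1/r .$$

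Step 2) is a search in the style of [3], [4]. The probe keeps the length of this search bounded as $r\to0$.

**Proposition 2.** For each system and each $M$ there is $r_*>0$ such that every cycle with $r\le r_*$ succeeds, with $|z|+|u|\le r^{1/4}$ throughout.

*Proof.* See Appendix C. ∎

For $N\ge1$ let $T_N=2^{-N-1}T$, and choose $r_N\in(0,2^{-N}]$ with
$$\sum_{l\ge0}(2^{-l}r_N)^{1/(4n)}\le T_N. \tag{5}$$

---

**Algorithm 2.** Supervisor. For stages $N=1,2,\dots$:

1) If $|z|>r_N$, run $\mathrm{Steer}(n,0)$ on the scaled measurement $(Kn/r_N)z$. Use $\tau=T_N$, a new counter and a new copy of the sign rule.

2) If $z=0$, apply $u=0$ forever. Otherwise run cycles one after another.

3) If a cycle fails, go to stage $N+1$. If none fails, apply $u=0$ from the limit of their end times onward.

---

### C. Main results and stability analysis

**Theorem 1.** Under Assumption 1, Algorithm 2 with independent fair signs solves Problem 1 for the set of all invertible matrices. Almost surely, its switching times accumulate at most at the settling time. For each system and $M$, all sufficiently small $z(0)$ give $|z(t)|+|u(t)|\le|z(0)|^{1/4}$ for all $t\ge0$.

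**Theorem 2.** Let $\mathcal M_0$ be a known countable set of invertible matrices. With a suitable deterministic sign rule, the same conclusions hold surely for
$$\mathcal M=\{M_0L:\ M_0\in\mathcal M_0,\ L\text{ invertible and lower triangular}\}.$$

The main step is to show that *Algorithm 1 returns whenever $g_1,\dots,g_n$ are balanced.*

Suppose it does not, and choose a call of least depth $d$ that never returns. Let $a$ be its target. We speak of its *own* rounds and holds, and of the *inner* calls and holds of smaller depth inside it. All inner calls return. Put
$$p=n-d+1,\qquad F=\operatorname{span}(g_{p+1},\dots,g_n).$$

The run has infinitely many holds, and they fill an interval $[t_0,t_\infty)$. *Late* means sufficiently close to $t_\infty$. All but finitely many inner calls and holds are late. By (3), both $\int\rho\,dt$ and $\sum\epsilon'$ over late holds are as small as we wish.

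Let $S_i(t)$ be the sum of $\xi_k\,g_i\cdot v_k$ over all rounds begun by time $t$. At most $n$ rounds begin at the same instant. Since $g_i$ is balanced,
$$S_i\text{ bounded above or bounded below}\ \Longrightarrow\ \sum_k\xi_k\,g_i\cdot v_k\text{ converges}. \tag{6}$$
Three claims lead to a contradiction.

**Claim 1a.** *1) $\bar x_{p-1}$ is bounded. 2) None of $x_1,\dots,x_p$ crosses during a late inner call. 3) $x_p-S_p$ is bounded.*

*Proof.* We argue by induction on $i\le p$, assuming that $\bar x_{i-1}$ is bounded. Inner calls have depth at most $d-1\le n-i$. By Proposition 1, $x_i$ does not cross during a late one.

Split the displacement $\Delta z$ in each hold as $Q\Delta z+\Pi_{E'}\Delta z$. Since $|\Delta z|\le1$, (3) and (4) show that the second parts make a bounded total contribution to $x_i$. Hence
$$x_i(t)=\sum_{\text{rounds begun}}g_i\cdot D+O(1),$$
where each $D$ has its current or final value.

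At any time, at most $n$ rounds have begun without reaching step 3), and they satisfy $|D-\xi_kv_k|\le2$. Every other round satisfies
$$|D-\xi_kv_k|=\delta|w'-w|,\qquad |w|,|w'|\le1 .$$
Consider a call with serial number $m$. Its rounds that do not halve $\delta$ contribute at most $\sum_j2^{-m}2^{-j}=2^{-m}$ to the sum of these errors. Those that halve $\delta$ contribute at most $2(2^{-m}+2^{-m-1}+\cdots)=4\cdot2^{-m}$. Summing over $m$ shows that $x_i-S_i$ is bounded.

Now let $i<p$. Then *all* late holds have depth at most $d\le n-i$. By Proposition 1, $x_i$ does not cross on some interval $[t_1,t_\infty)$. So $x_i$ is bounded on one side, and therefore so is $S_i$. By (6), both are bounded. This completes the induction. ∎

We record two consequences. Let a late inner call of depth $d-1$ with target $a'$ return $(E',\epsilon')$. Since $\dim E'=\dim F$, (4) gives
$$\|\Pi_{E'}-\Pi_F\|=\|\Pi_{E'}(I-\Pi_F)\|\le\sqrt n\,c\,\epsilon' . \tag{7}$$
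Suppose $|\bar x_p|\le R$ at its return, and put $X=|\Pi_F(z-a')|$. The test in step 4) gives
$$X\le K(d-1)+\sqrt n\,c\,\epsilon'\,(X+R+|a'|).$$
Because $\epsilon'(1+|a'|)\to0$, it follows for each fixed $R$ that
$$|\Pi_F(z-a')|\le K(d-1)+o(1). \tag{8}$$

**Claim 1b.** *$x_p$ is unbounded both above and below.*

*Proof.* Suppose not. By Claim 1a and (6), the series $\sum_k\xi_k\,g_p\cdot v_k$ converges, and $|\bar x_p|\le R$ for some $R$. The constants in $O(\cdot)$ below do not depend on the round or the hold.

*Step 1: one hold.* Consider a late own hold in the round with serial number $k$. By (8),
$$z=\xi_k9^k\Pi_Fb+O(1)$$
throughout the hold. Since $\epsilon'\le1/(1+9^k)$, (2) and (7) give $\rho=O(1)$. Put $\beta=g_{p+1}\cdot b$ if $d\ge2$, and $\beta=1$ if $d=1$. Then
$$\dot x_i=O(1)\quad(i<p),\qquad\dot x_p=\xi_k9^k\beta h_p+O(1). \tag{9}$$

If an own round never ended, it would have infinitely many own holds, each moving $z$ by distance $1$. With $k$ fixed, $z$ and $u$ are bounded on these holds, so their lengths are bounded below. This contradicts (3). Hence there are infinitely many own rounds.

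*Step 2: one round.* Consider a late own round, with index $j$ and serial number $k$. Then $k\ge j$ and $\delta\ge2^{-k}$. Its own holds have total length $\ell\le8^{-k}\tau$. Their values of $\epsilon'$ sum to at most $8^{-k}$, because later calls draw larger serial numbers. By (7) and (9),
$$D=\xi_k9^k\beta H\,g_p+O(8^{-k}), \tag{10}$$
where $H$ is the integral of $h_p$ over these holds. Note that $\varsigma_pH\ge\ell/C_R$.

If $\beta=0$, then $|D|<\delta$ and $b$ is advanced. If $\beta\ne0$, then $\eta$ cannot reach $8^{-k}\tau$. Otherwise $\rho=O(1)$ would make $\ell$ at least a constant multiple of $8^{-k}$, and (10) would give $|D|>1$. So in this case $|D|=\delta$ and $b$ is kept. Some basis vector gives $\beta\neq0$, so $b$ is eventually constant with $\beta\ne0$.

*Step 3: the step size stops shrinking.* From then on $w'$ is a unit vector, and (10) gives
$$w'=\varsigma_p\operatorname{sgn}(\beta)\,g_p+O(4^{-j}).$$
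Thus $|w'-w|\le2^{-j}$ for large $j$, and $\delta$ is eventually constant. Along the own rounds, $|g_p\cdot v_k|\to\delta>0$. This contradicts the convergence of the series. ∎

**Claim 1c.** *The chosen call returns.*

*Proof.* Fix $y\in\mathbb R$. By Claim 1b, $x_p=y$ at arbitrarily late times. From such a time until the end of the current own round,
$$|x_p-y|<2n+1 . \tag{11}$$
To see this, consider the interval up to a first violation of (11). There the inner holds change $x_p$ by at most $2n-1$, by Proposition 1. The own holds change it by at most $2\delta+2c\sum\epsilon'\le1+o(1)$, by (4). So no violation occurs. The round must also end, since otherwise $x_p$ would be bounded.

By (8) and (11), there are therefore arbitrarily late own executions of step 4) at which
$$|x_p-y|\le2n+1,\qquad|\Pi_F(z-a)|\le K(d-1)+1 . \tag{12}$$

Let $E=F\oplus\mathbb Rg_p$. We show that $E$ is eventually $\epsilon$-swept. Take $y=\pm Y$ in (12). Since $\bar x_{p-1}$ is bounded, the recorded points lie within a distance independent of $Y$ from $\pm Yg_p$. For large $Y$ they meet the sweeping requirement for $\pm g_p$.

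Next, late inner calls of depth $d-1$ sweep their subspaces $E'$ with $\epsilon'\to0$. By (7), a subsequence of the corresponding bases converges to an orthonormal basis of $F$. The points recorded by one sufficiently late call therefore meet the requirement for this basis.

So $E$ is $\epsilon$-swept from some time on. Finally take $y=g_p\cdot a$ in (12). Then
$$|\Pi_E(z-a)|\le K(d-1)+2n+2=Kd,$$
and the call returns. ∎

This contradicts the choice of the call, and the main step is proved.

*Proof of Theorems 1 and 2.* Scaling the measurement preserves Assumption 1 and the vectors $g_i$.

For Theorem 1, condition on the history before a run of Algorithm 1. Put $v_k=0$ for every serial number not drawn by a round. Each $v_k$ is then a function of $\xi_1,\dots,\xi_{k-1}$, so Lemma 2-1) applies. For Theorem 2, write each $M_0\in\mathcal M_0$ as $OL_0$, with $O$ orthogonal and $L_0$ lower triangular. Use Lemma 2-2), with $\Gamma$ the set of columns of all these matrices $O$.

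In both cases each run returns (almost surely in the first case). At depth $n$ we have $E=\mathbb R^n$, so the run of stage $N$ ends with $|z|\le r_N$.

By Proposition 2, no cycle fails once $r_N\le r_*$. So there are finitely many stages, and only finitely many switchings precede the cycles of the last one. Those cycles repeatedly halve $|z|$, and along them $z$ and $u$ tend to zero. By (3) and (5), the total time is less than $\sum_N2T_N=T$. Afterwards $u=0$, and $x$ stays at zero by uniqueness. Hence $x$ and $u$ are bounded.

If $|z(0)|\le\min\{r_*,r_1\}$, only successful cycles are run. Proposition 2 then gives the last assertion, and with it part 3) of Problem 1. ∎

## IV. A limitation of deterministic controllers

Fix $1\le i<j\le n$ and let $M_\theta=I-\theta e_ie_j^{\mathrm T}$. Thus $z_i=x_i-\theta x_j$, and all other sensors are exact.

**Theorem 3.** Let $\varepsilon>0$. For every deterministic controller there are $|\theta|<\varepsilon$ and a time-varying system satisfying Assumption 1 with the following property. With $M=M_\theta$, some closed-loop solution from $x(0)=4e_i$ has no bounded extension to $[0,\infty)$. All control gains of this system lie in $[2/3,2]$.

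*Proof.* Suppose that a bounded extension always exists. Write $x^\theta=M_\theta^{-1}z$. Then $x_i^\theta=z_i+\theta z_j$, and the other coordinates do not depend on $\theta$. Choose $A_0>2/\varepsilon$ and put $A_k=2^kA_0$.

Starting from $t_0=0$, $\theta_0=0$ and $z(0)=4e_i$, we construct times $t_k$, numbers $\theta_{k+1}=\theta_k\pm1/A_k$, and one record $(z,u)$ that obeys the controller. On $[t_l,t_{l+1}]$, $z$ will be Lipschitz, $u$ will be bounded, and
$$|z_j|\le A_l,\qquad x_i^{\theta_l}\ge l+4,\qquad\dot z_q=x_{q+1}^{\theta_l}\quad(q<i). \tag{13}$$
We also maintain $x_i^{\theta_k}(t_k)\ge k+4$ and $|z_j(t_k)|<A_k$.

*Step 1: explaining a record by a plant.* Suppose the record is given on $[0,t_k]$, and let $\theta=\theta_k$. We also allow $k=\infty$, with $\theta=\lim\theta_l$ and the record given on $[0,\lim t_l)$. For $l<k$ we have $|\theta-\theta_l|\le2/A_l$. Hence $|x_i^\theta-x_i^{\theta_l}|\le2$ on $[t_l,t_{l+1}]$, so that
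$$x_i^\theta\ge l+2,\qquad\tfrac23\le x_i^{\theta_l}/x_i^\theta\le2 . \tag{14}$$

If $i\ge2$, let $h_{i-1}(t)$ be the ratio in (14). Let all other gains equal $1$, and let $f_q=0$ for $q<i$. By (13), $x^\theta$ satisfies the first $i-1$ equations of (1).

For $q\ge i$, the residuals $\dot x_q^\theta-x^\theta_{q+1}$ are essentially bounded on $[t_l,t_{l+1}]$, say by $B_l$. Choose a smooth $\psi$ with $\psi(0)=0$ such that $\psi(y)\ge1+B_l$ whenever $l<k$ and $y\ge l+2$. Put
$$f_q(t,\bar x_q)=d_q(t)\psi(x_i),\qquad d_q=\frac{\dot x_q^\theta-x_{q+1}^\theta}{\psi(x_i^\theta)} .$$
By (14), $|d_q|\le1$ after a change on a null set. These functions satisfy Assumption 1, and $x^\theta$ is a closed-loop solution of the resulting system with $M=M_\theta$.

*Step 2: extending the record.* Let $k$ be finite and write $x=x^{\theta_k}$. Use the system of Step 1 before $t_k$. From $t_k$ on, take all gains equal to $1$ and
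$$f_q=Gx_i\quad(i\le q<j),\qquad f_q=0\ \text{ otherwise},\qquad G=A_k+|x(t_k)|+1 .$$
By supposition, the solution has a bounded extension to $[0,\infty)$.

As long as $|x_j|\le A_k$ and $x_q>x_q(t_k)-1$ for $i\le q<j$, each of these $x_q$ satisfies $\dot x_q\ge3G-G\ge1$. So they all increase at rate at least $1$ until $|x_j|=A_k$. By boundedness, this level is reached at a first time $t_{k+1}$. Thus (13) holds for $l=k$. Set
$$\theta_{k+1}=\theta_k+\operatorname{sgn}\big(z_j(t_{k+1})\big)/A_k .$$
Then $x_i^{\theta_{k+1}}(t_{k+1})=x_i^{\theta_k}(t_{k+1})+1\ge k+5$, and the induction continues.

*Step 3: the limit.* Apply Step 1 with $k=\infty$. If $\lim t_l$ is finite, put $h_q=1$ and $f_q=0$ from that time on. This gives one system and one $|\theta|\le2/A_0<\varepsilon$ with a closed-loop solution that is unbounded, by (14). This is a contradiction. ∎

**Corollary 1.** Let $\mathcal E$ be a set of matrix positions and $0<\varepsilon\le1/n$. Let $\mathcal M$ consist of all $P(I+B)$, where $P$ is a permutation matrix and $B$ is supported on $\mathcal E$ with entries in $(-\varepsilon,\varepsilon)$. Problem 1 has a deterministic solution if and only if $\mathcal E$ has no position above the diagonal.

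*Proof.* If there is no such position, $I+B$ is lower triangular and Theorem 2 applies. Otherwise $\mathcal M$ contains the matrices $M_\theta$ of Theorem 3. ∎

**Remark 3** *(Role of time variation).* Theorem 3 covers controllers that differentiate $z$ exactly, and for these it does not extend in general to time-invariant plants. For a time-invariant plant with $n=2$, a jump of $u$ makes $\dot z$ jump along $Me_2$. This determines $M$ up to a lower triangular factor, and Theorem 2 then applies. Time variation alone is no obstacle, as Theorem 2 shows.

## V. Examples

The examples are analytical; no simulations are reported.

**Example 1** *(A barrier in the wrong coordinates).* Let $\dot x_1=x_2+x_1^2$, $\dot x_2=u$ and $z_1=x_1-\theta x_2$, with $\theta>0$. Suppose a controller enforces $|z_1|\le R$ from a state with $x_1>R$. Then
$$\dot x_1=x_1^2+(x_1-z_1)/\theta\ge x_1^2 .$$
So no solution that respects the barrier exists for all time, however small $\theta$ is.

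**Example 2** *(Robot link).* The six second order plants simulated in [1] include a single-link manipulator, and all satisfy Assumption 1. By Theorem 2, one deterministic controller settles all of them by time $T$ when the position and velocity cables may be exchanged and the two nonzero sensor gains are unknown in size and sign. By Theorem 1, one randomized controller does so almost surely when the two readings are any two independent linear combinations of position and velocity.

## VI. Conclusions

Under Assumption 1, finite time stabilization needs no knowledge of the nonlinearities, the control directions or the linear coordinates in which the plant is triangular, provided that the controller may toss coins. Deterministic controllers handle countably many coordinate systems, but over the same class they cannot handle an interval of cross-talk into an earlier sensor.

These results establish what is possible and are not a practical design. Measurements are noise-free, and no bound is given on the transient from large initial states. In contrast with [1], the switching times accumulate at the settling time. The size of the transient that unknown coordinates make unavoidable remains open.

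## Appendix A. Proof of Lemma 2-2)

We may assume $\Gamma=-\Gamma$. For $g\in\Gamma$ let $S_k=\sum_{l\le k}\xi_l\,g\cdot v_l$.

For each $g$, integer $N\ge1$, rational $\alpha$, and $\beta>\alpha$ rational or $+\infty$, consider Doob's upcrossing bet. Its stake $H_k\in\{0,1\}$ is determined by $S_0,\dots,S_{k-1}$. The stake starts at $0$, turns to $1$ when $S\le\alpha$, and returns to $0$ when $S\ge\beta$. It stays $0$ forever once $S<-N$.

Completed betting periods have positive gain. Hence the total gain satisfies
$$Y_k=\sum_{l\le k}H_l(S_l-S_{l-1})\ge-L,\qquad L=|\alpha|+N+1 .$$

Enumerate the bets by $\nu=1,2,\dots$ and put $U_k=\sum_\nu2^{-\nu}Y_k^\nu/L_\nu$. Then $U_k-U_{k-1}=\xi_k\gamma_k$, where $\gamma_k$ is known once $v_k$ is given. Choose $\xi_k=-1$ if $\gamma_k>0$, and $\xi_k=1$ otherwise. This keeps $U_k\le0$, so $Y_k^\nu\le2^\nu L_\nu$ for all $k$ and $\nu$.

Suppose $S_k\ge-N$ for all $k$. The bet with $(\alpha,\beta)=(0,+\infty)$ shows that $S$ is bounded above. The other bets show that $S$ upcrosses each rational interval only finitely often. So $S$ converges. If $S$ is bounded above, use $-g$. ∎

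## Appendix B. Proof of Lemma 4

After sign changes of $\chi_2,\dots,\chi_{n+1}$, we may assume that all $\varsigma_i=1$. Put $y_1=\chi_1$, $y_{i+1}=\chi_{i+1}+\kappa_iy_i$ for $i<n$, and $y_{n+1}=0$. Define $\Theta^*$ by $\Theta^*\cdot\chi=-\kappa_ny_n$. Then
$$dy_i/ds=h_i(y_{i+1}-\kappa_iy_i)+\varphi_i,\qquad|\varphi_i|\le G_i|\bar y_i| .$$
Here $\varphi_n$ includes the input error, and $G_i$ depends only on $C,\kappa_1,\dots,\kappa_{i-1}$. Choose successively $\kappa_i=C\big((C+G_i)^2+2n\big)$. By Young's inequality,
$$\frac12\frac{d|y|^2}{ds}\le\sum_{i=1}^n\Big(-\frac{\kappa_i}{C}y_i^2+(C+G_i)|y_i||y|\Big)\le-2n|y|^2+\frac n4|y|^2\le-|y|^2 .$$
The lemma follows because $\chi\mapsto y$ is linear and invertible. ∎

## Appendix C. Proof of Proposition 2

While a cycle runs, $|x|<1$, so Assumption 1 applies with $C=C_1$. Throughout, $r$ is small, and constants do not depend on $r$ or $t_0$. Put $\chi_i=x_i/\mu^{2n+1-i}$ for $1\le i\le n+1$, and $\chi=\bar\chi_n$. Then
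$$d\chi_i/ds=h_i\chi_{i+1}+\tilde f_i,\qquad|\tilde f_i|\le\mu C|\bar\chi_i|\le|\bar\chi_i|,\qquad|\chi(0)|\le\mu^n .$$

*Step 1: the probe.* Here $\chi_{n+1}=1$. Let $\chi^0$ solve the same equations with the same coefficients $h_i(s)$, but with $\tilde f_i=0$ and $\chi^0(0)=0$. Gronwall's inequality gives $\chi=\chi^0+O(\mu)$. Each $\chi_i^0$ is an iterated integral of functions of constant sign, so
$$C^{-n}s^{n+1-i}/n!\le|\chi_i^0(s)|\le C^ns^{n+1-i}.$$

Consider the matrix with columns $\chi^0(1),\chi^0(\lambda),\dots,\chi^0(\lambda^{n-1})$. In its determinant, the term of a permutation $\pi$ has magnitude between two positive constant multiples of $\lambda^{e(\pi)}$, where
$$e(\pi)=\sum_i(n+1-i)(\pi(i)-1).$$
By the rearrangement inequality, the identity is the only minimizer of $e$. So for a small power $\lambda$ of $1/2$, depending only on $C$ and $n$, the determinant is bounded away from zero.

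For small $r$ these $n$ instants are sampling times. By the maximality of $|\det Z|$,
$$Z=M\operatorname{diag}(\mu^{2n+1-i})\,W,\qquad\|W\|,\|W^{-1}\|\le c_1,$$
for some constant $c_1\ge1$. Thus $\zeta=W^{-1}\chi$.

*Step 2: the switching.* Take $\Theta^*$ and $c_0$ from Lemma 4. While $\Theta_\sigma$ is in use,
$$|\chi_{n+1}-\Theta^*\cdot\chi|\le c_1\,|\Theta_\sigma-W^{\mathrm T}\Theta^*|\,|\chi| .$$
Choose $\sigma^*$ so that the vectors $\Theta_\sigma$ with $c_0c_1^2<\sigma\le\sigma^*$ come within $1/c_1$ of every point of norm at most $c_1|\Theta^*|$. Lemma 4 applies to one of them. Under that vector, $e^s|\zeta|$ grows by a factor of at most $c_0c_1^2<\sigma$, so it is never switched off. Hence $\sigma\le\sigma^*$, and $e^s|\zeta|$ grows by a factor of at most $\sigma^*!$ during the whole search.

*Step 3: success.* By Steps 1 and 2, as long as the cycle runs,
$$|z|+|u|\le c_2\mu^ne^{-s}=c_2r^{1/3}e^{-s}.$$
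For small $r$ this is less than $r^{1/4}$, and also $\sigma^*<1/r$. The deadline corresponds to $s=r^{-1/(12n)}$, where the bound is less than $r/2$. So the cycle succeeds before any failure condition is met. ∎
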